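\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title{Small Ball Likelihoods:\\ The Onsager-Machlup Functional at Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Onsager-Machlup functional is the standard substitute for a density on path space, and it supplies the emission function of the topological hidden Markov model. It is defined through small balls centred at Cameron-Martin paths, which form a null set for the data. In this article, we compute the small ball limit at the observed path itself. For differential equations with additive fractional Brownian noise, in any dimension and with any Hurst parameter, the ratio of small ball probabilities converges almost surely to the Girsanov likelihood. The convergence has a polynomial rate and is uniform over a nonparametric class of drifts. It holds for the uniform, $L^p$, H\"older, Sobolev and $p$-variation norms. Norms without reflection symmetry produce one further term, linear in the curl of the drift, which need not vanish. The main tool is a Poincar\'e inequality for a Gaussian path conditioned to stay near an independent copy. It follows that small ball inference in these hidden Markov models agrees asymptotically with exact likelihood inference. Small balls also identify a state dependent Hurst parameter, but they can fail to identify a state dependent variance.
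\end{abstract}

\tableofcontents

\section{Introduction}

A random curve has no Lebesgue density, and an old remedy is to compare the probabilities of small balls. The resulting functional goes back to Onsager and Machlup (1953). For diffusions, it is computed for the uniform norm in Ikeda and Watanabe (1989), and for wider classes of paths and norms by Shepp and Zeitouni (1992), Capitaine (1995) and Lyons and Zeitouni (1999). Fractional noise with Hurst parameter above $1/4$ is treated by Moret and Nualart (2002), Maayan (2017) and Zhu, Jiang and Li (2026). Small balls also serve as surrogate densities in functional data analysis (Delaigle and Hall, 2010).

Kashlak, Loliencar and Heo (2022) turned this functional into a statistical method. In their Topological Hidden Markov Model (THMM), each hidden state emits a whole path, and the Onsager-Machlup functional of that path replaces the emission density. Hoover, Kashlak and Heo (2026, Remark 1) spell out the rationale: use the probability of an $\e$-ball around each observation, normalize, and let $\e\to0$. However, the theorems above require the centre of the ball to lie in the Cameron-Martin space. With probability one, an observation does not. The data must therefore be smoothed first, and it has remained unclear whether the resulting criterion is a likelihood for the actual observations.

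We answer this question by centring the ball at the raw observation. Let $\gamma$ be the law of fractional Brownian motion $W$ in $\R^d$, let $\mu_f$ be the law of the solution to $dY=f(\tau,Y)d\tau+dW$, and let $V_\e$ be the $\e$-ball of any of the usual path norms. Our main result, Theorem~\ref{thm:main}, gives a $\delta>0$ such that for almost every path $x$,
\begin{equation}\label{eq:intro}
\log\frac{\mu_f(x+V_\e)}{\gamma(x+V_\e)}=\Lambda_f(x)+O(\e^\delta)
\end{equation}
simultaneously for all drifts with bounded first and second derivatives. Here $\Lambda_f$ is one explicit pathwise functional. On sample paths, it is the log likelihood ratio $\log(d\mu_f/d\gamma)$. On Cameron-Martin paths, it is the difference of the Onsager-Machlup functionals of $\mu_f$ and $\gamma$. There is no restriction on the Hurst parameter.

In finite dimensions, convergence in \eqref{eq:intro} would follow from the Lebesgue differentiation theorem. For Gaussian measures on Hilbert space, that theorem is false in general (Preiss, 1981; Preiss, Riss and Ti\v{s}er, 2021; see also the recent preprint arXiv:2612.15441). The positive result of Ti\v{s}er (1988) needs eigenvalues that decay much faster than those of $W$. Convergence is immediate when the density is continuous in the chosen norm, as for a gradient drift with Brownian noise and the uniform norm. In general, though, the density contains a stochastic integral and is not continuous. The closest earlier work is that of Dereich (2003) and Dereich and Lifshits (2005) on randomly centred balls. They determine $\log\gamma(x+V_\e)$ up to a factor $1+o(1)$. This quantity diverges like a power of $1/\e$, whereas \eqref{eq:intro} compares two such quantities up to an additive $o(1)$.

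Section~\ref{sec:cond} proves a Poincar\'e inequality for a path drawn from a randomly centred ball, with a constant that depends on neither the norm nor the radius. Section~\ref{sec:path} constructs $\Lambda_f$ and reduces its discontinuous part to areas of small triangles, which that inequality controls. Section~\ref{sec:theory} proves the main theorem and applies it to the THMM. Section~\ref{sec:examples} gives a norm for which the limit exists but is wrong, and then considers states with different Hurst parameters or variances. Open questions are listed in Section~\ref{sec:future}.

\subsection{Definitions and Notation}

Fix $d\ge1$ and a Hurst parameter $\nu\in(0,1)$. The coordinates of $W$ are independent fractional Brownian motions with $W_0=0$ and $\E(W^i_\tau-W^i_\sigma)^2=|\tau-\sigma|^{2\nu}$. The law of $W$ on $[0,1]$ is $\gamma$, its Cameron-Martin space is $H$, and $h^*$ is the measurable linear functional associated with $h\in H$. We refer to Bogachev (1998) for Gaussian measures and to Nualart (2006) for the gradient $\nabla$ along $H$, its adjoint $\nabla^*$, and the spaces $\mathbb D^{1,2}$.

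For $0<\alpha<\nu$, let $X$ be the closure of $H$ in $C^\alpha([0,1],\R^d)$. This is a separable Banach space on which $\gamma$ has full support.

\begin{definition}[Regular Norm]
A norm $q$ is regular if, for some $\alpha<\nu$, $\theta\in(0,1]$ and $C<\infty$,
$$
q(y)\le C\|y\|_{C^\alpha}\quad(y\in X),\qquad
\|h\|_\infty\le Cq(h)^\theta|h|_H^{1-\theta}\quad(h\in H).
$$
It is symmetric if changing the sign of any one of the $d$ coordinates preserves it.
\end{definition}

Since $H\subset C^\nu$, the second inequality holds whenever $q$ dominates a multiple of the $L^1$ norm. Thus the $L^p$ norms for $1\le p\le\infty$, the H\"older, Sobolev and Besov norms of order in $(0,\nu)$, and the $p$-variation norms for $p>1/\nu$ are regular and symmetric. From now on, $q$ is regular and $V_\e=\{q\le\e\}$. We are free to increase $\alpha$, and we take it so close to $\nu$ that
$$
\chi:=(2+\kappa)\alpha-2\nu>0,\qquad\text{where }\kappa:=\tfrac12\min\{\tfrac12,1-\nu\}.
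$$
Then $\chi<\kappa$ and $\alpha>\nu/2>\nu-1/2$.

\begin{definition}[Drift Class]
The class $\F_M$ consists of the $C^2$ maps $f:[0,1]\times\R^d\to\R^d$ for which $|f(0,0)|$ and all partial derivatives of orders one and two are bounded by $M$.
\end{definition}

This includes constant drifts, smooth mean curves and Ornstein-Uhlenbeck drifts. Put $u_f(y)_\tau=\int_0^\tau f(\sigma,y_\sigma)d\sigma$, and let $\mu_f$ be the law of the solution to $Y=W+u_f(Y)$. We write $\curl f=(\partial_jf_i-\partial_if_j)_{i<j}$, where the derivatives are spatial. Constants $c,C$ may depend on $\nu,d,\alpha,q,M$, and $C_k$ may also depend on a moment order $k\ge2$.

\subsection{The Small Ball Likelihood}

Consider a hidden Markov chain $s=(s_1,\dots,s_T)$ with $p$ states, initial probabilities $\eta_j$ and transition probabilities $a_{ij}$. Given $s$, the observed paths $O_1,\dots,O_T$ are independent, and $O_t$ has law $\mu_{f_{s_t}}$. For the parameter $\lambda=(\eta,(a_{ij}),f_1,\dots,f_p)$, the small ball likelihood is
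\begin{equation}\label{eq:Leps}
L^\e_\lambda(O)=\sum_s\eta_{s_1}\prod_{t=2}^Ta_{s_{t-1}s_t}\prod_{t=1}^Tb^\e_{s_t}(O_t),
\qquad b_j^\e(x)=\frac{\mu_{f_j}(x+V_\e)}{\gamma(x+V_\e)}.
\end{equation}
The denominator of $b_j^\e$ does not involve $\lambda$ or $j$. The exact likelihood $L_\lambda(O)$ is the same sum with $d\mu_{f_j}/d\gamma$ in place of $b_j^\e$. In either case, normalizing the summands gives a posterior distribution for $s$.

The THMM instead uses the emission function $\exp\mathrm{OM}_{f_j}(h)$, where $h\in H$ is a smoothed observation and
\begin{equation}\label{eq:OM}
\mathrm{OM}_f(h)=-\frac12|h-u_f(h)|_H^2-\frac12\int_0^1\dv f(\tau,h_\tau)d\tau.
\end{equation}
We take \eqref{eq:OM} as a definition, with the normalization of Maayan (2017).

\section{Conditioned Gaussian Measures}\label{sec:cond}

Let $\gamma^x_\e$ be $\gamma$ conditioned on $x+V_\e$. Let $\Pi_\e(dx,dy)=\gamma(dx)\gamma^x_\e(dy)$, and let $\pi_\e$ be the law of $y$ under $\Pi_\e$. Then $\pi_\e\ll\gamma$, and $\pi_\e$ is invariant under $y\mapsto-y$.

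Applying Gram-Schmidt to the evaluations at rational times gives an orthonormal basis $(e_i)$ of $H$ for which the $e_i^*$ are continuous and separate the points of $X$. A function is cylindrical if it is a $C^1$ function, with bounded gradient, of finitely many $e_i^*$. The first lemma is standard, and its second part follows Maurey (1991).

\begin{lemma}\label{lem:conc}
Let $x\in X$ and $\e>0$.
\begin{enumerate}
\item For cylindrical $g$, $\Var_{\gamma^x_\e}g\le\int|\nabla g|_H^2d\gamma^x_\e$.
\item If $K$ is compact, $\gamma^x_\e(K)\ge1/2$ and $d_K(y)=\inf\{|h|_H:y-h\in K\}$, then $\gamma^x_\e(d_K>z)\le2e^{-z^2/4}$ for all $z\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian measures are log-concave and $x+V_\e$ is convex. Hence the law $m_n$ of $(e_1^*,\dots,e_n^*)$ under $\gamma_\e^x$ has a log-concave density with respect to the standard normal law. The first claim is then the inequality of Brascamp and Lieb (1976).

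By the Pr\'ekopa-Leindler inequality, $m_n(S)m_n(S')\le e^{-z^2/4}$ for sets $S,S'$ at distance at least $z$. Take a compact $K'\subset\{d_K>z\}$. For some $n$, the images of $K$ and $K'$ in $\R^n$ are more than $z$ apart. Otherwise, compactness would give $y\in K$ and $y'\in K'$ with $\sum_ie_i^*(y-y')^2\le z^2$, that is, $|y-y'|_H\le z$. Thus $\gamma^x_\e(K)\gamma^x_\e(K')\le e^{-z^2/4}$, and inner regularity finishes the proof.
\end{proof}

A mixture of measures with good Poincar\'e constants can have a very bad one. The next lemma shows that this does not happen for $\pi_\e$. Its proof uses the variance decomposition familiar from two-scale arguments such as that of Grunewald et al.\ (2009).

\begin{lemma}\label{lem:poinc}
For every $\e>0$ and every bounded cylindrical $g$,
$$
\Var_{\pi_\e}g\le5\int|\nabla g|_H^2d\pi_\e.
$$
Consequently, for $\pi=\pi_\e$ or $\pi=\gamma$, every polynomial $g$ in the $e_i^*$, and every $h\in H$,
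\begin{equation}\label{eq:Lk}
\|g-\E_\pi g\|_{L^k(\pi)}\le C_k\big\||\nabla g|_H\big\|_{L^k(\pi)},\qquad
\|h^*\|_{L^k(\pi)}\le C_k|h|_H.
\end{equation}
\end{lemma}

\begin{proof}
Write $\E^x$ for expectation under $\gamma^x_\e$, and let $G(x)=\E^xg$. For $h$ in the span of the $e_i$, the Cameron-Martin formula gives
$$
G(x+h)=\frac{\E^x[g(y+h)e^{-h^*(y)}]}{\E^x[e^{-h^*(y)}]},
\qquad\text{so that}\qquad
\partial_hG(x)=\E^x\partial_hg-\Cov^x(g,h^*).
$$
By Lemma~\ref{lem:conc}, each of the last two terms is at most $|h|_H(\E^x|\nabla g|_H^2)^{1/2}$ in absolute value. Hence $\sum_i(\partial_{e_i}G)^2\le4\E^x|\nabla g|_H^2$. The Gaussian Poincar\'e inequality and Lemma~\ref{lem:conc} now yield
$$
\Var_{\pi_\e}g=\int\Var^x(g)\,\gamma(dx)+\Var_\gamma G\le(1+4)\int|\nabla g|_H^2d\pi_\e.
$$

Suppose that $\E_\pi g=0$ and that $k$ is a power of two. Applying this inequality to $g^{k/2}$ gives
$$
\|g\|_k^k\le\|g\|_{k/2}^k+2k^2\|g\|_k^{k-2}\big\||\nabla g|_H\big\|_k^2.
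$$
By induction, the first bound in \eqref{eq:Lk} holds for bounded cylindrical $g$ and such $k$. Using $|g|^{k/2}$ gives the remaining $k$. Odd truncations of $h^*$ give the second bound for $h$ in the span of the $e_i$. It extends to $H$ by Fatou's lemma, since $\pi\ll\gamma$. All polynomials are therefore integrable, and smooth cutoffs extend the first bound to them.
\end{proof}

\section{A Pathwise Likelihood}\label{sec:path}

\subsection{Extending Paths to the Line}

The Cameron-Martin norm is simplest on the whole line. For two-sided $W$, the Cameron-Martin space $\HH$ consists of the real functions
$$
\varphi_\tau=\int\frac{e^{i\tau\xi}-1}{i\xi}\,\widehat{\dot\varphi}(\xi)\frac{d\xi}{2\pi}
\qquad\text{with}\qquad
|\varphi|_\HH^2=c_\nu'\int|\xi|^{2\nu-1}|\widehat{\dot\varphi}(\xi)|^2\frac{d\xi}{2\pi}<\infty,
$$
where $1/c'_\nu=\Gamma(2\nu+1)\sin\pi\nu$. They satisfy $|\varphi_\tau-\varphi_\sigma|\le|\tau-\sigma|^\nu|\varphi|_\HH$. Each $h\in H$ has a unique extension $\bar h\in\HH$ of least norm. The map $h\mapsto\bar h$ is an isometry, and its adjoint is restriction to $[0,1]$.

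For $y\in X$, put $\bar y=\sum_ie_i^*(y)\bar e_i$. Under $\gamma$, this is the conditional mean of two-sided $W$ given its path on $[0,1]$. Define
$$
\|y\|_*=\|\bar y\|_{C^\alpha[-1,2]}+\int_\R|\bar y_\tau|(1+|\tau|)^{-1-2\nu}d\tau.
$$
We set $\|y\|_*=\infty$ unless the series converges locally uniformly to an extension of $y$. The set where $\|y\|_*<\infty$ is a Borel linear space, and $\|h\|_*\le C|h|_H$ on $H$. By the It\^o-Nisio theorem and Kolmogorov's criterion, $\|y\|_*$ has all moments under $\gamma$.

Write $\Delta^+_ry_\tau=y_{\tau+r}-y_\tau$ and $\Delta^-_ry_\tau=y_\tau-y_{\tau-r}$. For a function $g$ on $[0,1]$, let $\I g$ be the primitive of $g1_{[0,1]}$ that vanishes at zero.

\begin{lemma}\label{lem:CM}
For $h\in H$, $0<r\le1/2$ and $g\in C^\alpha$,
$$
\|\Delta_r^\pm\bar h\|_{L^2[0,1]}\le Cr^{\nu+2\kappa}|h|_H,\qquad|\I g|_\HH\le C\|g\|_{C^\alpha}.
$$
\end{lemma}

\begin{proof}
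Let $\nu\le1/2$. The first bound follows from Plancherel's theorem and $|e^{ir\xi}-1|^2\le C|r\xi|^{2\nu+1}$. The second holds because $|\xi|^{2\nu-1}$ is integrable near zero and bounded away from zero.

Let $\nu>1/2$, so that $\nu+2\kappa=1$. The frequencies $|\xi|\le1$ contribute a bounded function to the derivative of $\bar h$, and the others contribute an $L^2$ function. This gives the first bound. With $g$ extended by zero, $|\I g|_\HH^2$ is a multiple of $\iint|g_\tau-g_\sigma|^2|\tau-\sigma|^{-2\nu}d\sigma d\tau$. This is at most $C\|g\|^2_{C^\alpha}$ because $\alpha>\nu-1/2$ and $\nu<1$.
\end{proof}

\begin{lemma}\label{lem:close}
There is a $\beta\in(0,1]$ such that for all $\e\le1$ and $h\in H$,
$$
\|h\|_*\le C\e^\beta\big(|h|_H+q(h)/\e\big),\qquad
\big\|\,\|y-x\|_*\big\|_{L^k(\Pi_\e)}\le C_k\e^\beta.
$$
\end{lemma}

\begin{proof}
We first show that for some $\theta'\in(0,1]$ and all $\tau\in\R$,
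\begin{equation}\label{eq:ext}
|\bar h_\tau|\le C(1+|\tau|)^\nu q(h)^{\theta'}|h|_H^{1-\theta'}
\le C(1+|\tau|)^\nu\e^{\theta'}\big(|h|_H+q(h)/\e\big).
\end{equation}
For $\nu<1/2$, $|\varphi|_\HH^2$ is a multiple of $\iint|\varphi_\tau-\varphi_\sigma|^2|\tau-\sigma|^{-2-2\nu}$, and for $\nu=1/2$ it is $\int|\dot\varphi|^2$. Truncating each coordinate at $\pm\|h\|_\infty$ increases neither expression. By minimality, $|\bar h_\tau|\le C\|h\|_\infty$, and regularity of $q$ gives \eqref{eq:ext}.

For $\nu>1/2$ and $z>0$, the prediction formula of Gripenberg and Norros (1996) gives
$$
\bar h_{1+z}-h_1=\frac{\sin\pi(\nu-\frac12)}{\pi}\int_0^1\{\tau(1-\tau)\}^{\frac12-\nu}
\left[\int_0^z\frac{\{\sigma(\sigma+1)\}^{\nu-\frac12}}{\sigma+1-\tau}d\sigma\right]\dot h_\tau\,d\tau.
$$
The bracket is at most $C(1+z)^{2\nu-1}$, and the factor before it is square integrable. Negative times are handled by time reversal. Thus $|\bar h_\tau|\le C(1+|\tau|)^\nu\|\dot h\|_{L^2[0,1]}$. As $H$ embeds in the $L^2$ Sobolev space of order $\nu+1/2>1$, interpolation with $L^2$ and regularity of $q$ again give \eqref{eq:ext}.

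Fix $\alpha'\in(\alpha,\nu)$ and put $\beta=\theta'(1-\alpha'/\nu)$. Then
\begin{equation}\label{eq:interp}
\min\{\e^{\theta'},|\tau-\sigma|^\nu\}\le\e^\beta|\tau-\sigma|^{\alpha'},
\end{equation}
and the first claim follows from \eqref{eq:ext} and the H\"older bound on $\bar h$.

By \eqref{eq:ext} and the Hahn-Banach theorem, the functional $h\mapsto\bar h^i_\tau$ equals $C(1+|\tau|)^\nu\e^{\theta'}(l_1+l_2)$ for linear functionals with $|l_1|\le q/\e$ and $|l_2|\le|\cdot|_H$. The first extends continuously to $X$, and the second extends to some $g^*$ with $|g|_H\le1$. Measurable linear functionals that agree on $H$ agree almost everywhere. Since $q(y-x)\le\e$ under $\Pi_\e$, \eqref{eq:Lk} gives
$$
\|\bar y_\tau-\bar x_\tau\|_{L^k(\Pi_\e)}\le C_k(1+|\tau|)^\nu\e^{\theta'}.
$$
Also by \eqref{eq:Lk}, the increments of $\bar y-\bar x$ have $L^k$ norm at most $C_k|\tau-\sigma|^\nu$. The second claim follows from \eqref{eq:interp} and Kolmogorov's criterion with $k$ large.
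\end{proof}

\subsection{The Onsager-Machlup and Girsanov Functionals}

Let $m(z)=\int_z^\infty(2\sin r-\sin2r)r^{-1-2\nu}dr$. This function is bounded and continuous on $[0,\infty)$. Moreover, $m(0)=(4^\nu-2)\Gamma(-2\nu)\sin\pi\nu>0$, to be read as $2\log2$ when $\nu=1/2$. With $c_\nu=c_\nu'/(2m(0))$, define
$$
D_ry_\tau=2(y_{\tau+r}-y_{\tau-r})-(y_{\tau+2r}-y_{\tau-2r}),\qquad
\mathcal D_\rho y=c_\nu\int_\rho^\infty D_ry\,\frac{dr}{r^{1+2\nu}}.
$$
For $\|y\|_*<\infty$, put
$$
\Lambda_f^\rho(y)=\int_0^1f(\tau,y_\tau)\cdot\mathcal D_\rho\bar y_\tau\,d\tau
-\frac12\int_0^1\dv f(\tau,y_\tau)d\tau-\frac12|u_f(y)|_H^2,
$$
and let $\Lambda_f(y)=\lim_{\rho\to0}\Lambda^\rho_f(y)$ wherever the limit exists.

For $\rho\le1/2$, we have $|\mathcal D_\rho\bar z|\le C\rho^{-3}\|z\|_*$ on $[0,1]$. We also have $\|f(\cdot,x+z)-f(\cdot,x)\|_{C^\alpha}\le C(1+\|x\|_{C^\alpha})\|z\|_{C^\alpha}$. With Lemma~\ref{lem:CM}, these give
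\begin{equation}\label{eq:lip}
|\Lambda^\rho_f(x+z)-\Lambda^\rho_f(x)|\le C\rho^{-3}(1+\|x\|_*)^2(1+\|z\|_*)\|z\|_*.
\end{equation}

\begin{lemma}\label{lem:girs}
Let $f\in\F_M$. For $h\in H$, $\Lambda_f(h)=\mathrm{OM}_f(h)-\mathrm{OM}_0(h)$. Furthermore, $\mu_f$ is equivalent to $\gamma$, and $\Lambda_f^\rho\to\log(d\mu_f/d\gamma)$ in $L^2(\gamma)$.
\end{lemma}

\begin{proof}
Let $M_\rho$ act on $\HH$ by multiplying $\widehat{\dot\varphi}$ by $m(\rho|\xi|)/m(0)$. These operators are uniformly bounded and converge strongly to the identity. The symbol of $D_r$ is $2i(2\sin r\xi-\sin2r\xi)$, so Fubini's theorem gives
\begin{equation}\label{eq:fourier}
\int_0^1g\cdot\mathcal D_\rho\varphi\,d\tau=\langle M_\rho\I g,\varphi\rangle_\HH,\qquad g\in C^\alpha,\ \varphi\in\HH.
\end{equation}
For $g=f(\cdot,h)$ and $\varphi=\bar h$, the right side tends to $\langle u_f(h),h\rangle_H$. This proves the first claim.

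The fractional Girsanov theorem (Decreusefond and \"Ust\"unel, 1999) states that
$$
\log\frac{d\mu_f}{d\gamma}=\nabla^*u_f-\frac12|u_f|_H^2.
$$
It applies, and the measures are equivalent, because $u_f$ is adapted and $|u_f|_H$ is finite along both $W$ and $Y$ by Lemma~\ref{lem:CM}. See Liptser and Shiryaev (2001, Theorem 7.7), applied to the underlying Brownian motion.

The map $y\mapsto\I f(\cdot,y)$ belongs to $\mathbb D^{1,2}(\HH)$. Indeed, its derivative is an operator from $X$ to $\HH$ of norm at most $C(1+\|y\|_{C^\alpha})$, and so its restriction to $H$ obeys the same bound in Hilbert-Schmidt norm. Let $u^\rho(y)$ be the restriction of $M_\rho\I f(\cdot,y)$ to $[0,1]$. Then $u^\rho\to u_f$ in $\mathbb D^{1,2}(H)$, and hence $\nabla^*u^\rho\to\nabla^*u_f$ in $L^2(\gamma)$.

By \eqref{eq:fourier}, $u^\rho(y)=\sum_i\int_0^1f_i(\tau,y_\tau)g^{i,\tau}d\tau$, where $g^{i,\tau}\in H$ represents the functional $h\mapsto\mathcal D_\rho\bar h^i_\tau$. Only the $i$th coordinate of $g^{i,\tau}$ is nonzero. At time $\sigma\in[0,1]$, it equals
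$$
\E[W^i_\sigma\,\mathcal D_\rho W^i_\tau]=\psi_\rho(\tau)-\psi_\rho(\tau-\sigma),\qquad
\psi_\rho=\tfrac12\mathcal D_\rho|\cdot|^{2\nu}.
$$
The function $\psi_\rho$ is odd, so $\psi_\rho(0)=0$. The rule $\nabla^*(Gg)=Gg^*-\langle\nabla G,g\rangle_H$ therefore gives
$$
\nabla^*u^\rho=\int_0^1f(\tau,y_\tau)\cdot\mathcal D_\rho\bar y_\tau\,d\tau-\int_0^1\dv f(\tau,y_\tau)\psi_\rho(\tau)d\tau.
$$
For $\tau>0$, scaling gives $\psi_\rho(\tau)=\psi_{\rho/\tau}(1)$. The value of $D_r|\cdot|^{2\nu}$ at $1$ is $O(r^3)$ as $r\to0$ and $O(r^{2\nu-1})$ as $r\to\infty$. Thus $\psi_\rho$ converges boundedly on $(0,\infty)$ to a constant $\psi$. To identify it, take $d=1$ and $f\equiv1$. Then $u^\rho_1\to2\psi$ while $(u_f)_1=1$, so $\psi=1/2$.
\end{proof}

\subsection{Small Scales}

For Brownian noise, the likelihood becomes continuous once the L\'evy area is adjoined to the path (Diehl, Friz and Mai, 2016). For $\nu\le1/4$, there is no canonical L\'evy area. We use instead the signed areas of triangles with vertices on the path,
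$$
A_r(y)=\big(\Delta^+_r\bar y^i\,\Delta^-_r\bar y^j-\Delta^-_r\bar y^i\,\Delta^+_r\bar y^j\big)_{i<j},
$$
viewed as functions on $[0,1]$. Isolating an antisymmetric term at each scale is in the spirit of Gubinelli, Imkeller and Perkowski (2016).

Divide $[0,1]$ into $\lceil r^{-\kappa}\rceil$ equal intervals $I$, and put $[g]_r=\sum_I|\int_Ig\,d\tau|$. A \emph{centring} is a measurable family $B_r(\tau)\in\R^{d(d-1)/2}$ that vanishes for all sufficiently small $r$ and satisfies $|B_r|\le Cr^{2\nu}$, with a fixed constant $C$. Define
$$
N_B(y)=1+\|y\|_*+\int_0^{1/2}[A_r(y)-B_r]_r\,\frac{dr}{r^{1+2\nu+\kappa}}.
$$
The next estimate is deterministic. It is important that it grows only quadratically in $h$.

\begin{lemma}\label{lem:small}
Let $N_B(y)<\infty$, $h\in H$, $v=y+h$ and $f\in\F_M$. Then $\Lambda_f(v)$ exists. For $\rho\le1/2$ and $\omega=c_\nu\int_0^\rho B_r\,r^{-1-2\nu}dr$,
$$
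\left|\Lambda_f(v)-\Lambda_f^\rho(v)-\int_0^1\curl f(\tau,v_\tau)\cdot\omega(\tau)d\tau\right|
\le C\rho^\chi N_B(y)^3(1+|h|_H^2).
$$
\end{lemma}

\begin{proof}
Write $N=N_B(y)$ and $U=N^3(1+|h|_H^2)$. Let $g=f(\cdot,v)1_{[0,1]}$ and $r\le1/2$. Translating the variable of integration shows that
$$
J_r:=\int g\cdot D_r\bar v\,d\tau
=\int_{-r}^{1+r}\big(\Delta_r^-g\cdot\Delta_r^+\bar v-\Delta_r^+g\cdot\Delta_r^-\bar v\big)d\tau.
$$
Times outside $[r,1-r]$ contribute $O(Ur^{1+\alpha})$. On $[r,1-r]$, we have both
\begin{align*}
\Delta_r^\pm g&=O(r+|\Delta y|+|\Delta h|),\\
\Delta_r^\pm g&=\textstyle\sum_j\partial_jf(\tau,v_\tau)\Delta_r^\pm y^j+O(r+|\Delta y|^2+|\Delta h|),
\end{align*}
where $|\Delta y|=|\Delta_r^+y|+|\Delta_r^-y|$. Use the first expansion against the increments of $h$, and the second against those of $y$. The symmetric part of the Jacobian of $f$ cancels, and the integrand becomes
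$$
\curl f(\tau,v_\tau)\cdot A_r(y)_\tau+O\big(r|\Delta y|+r|\Delta h|+|\Delta y|^3+|\Delta y||\Delta h|+|\Delta h|^2\big).
$$
By Lemma~\ref{lem:CM}, the error integrates to $O(U\{r^{1+\alpha}+r^{3\alpha}+r^{\alpha+\nu+2\kappa}\})$. Each of these exponents is at least $(2+\kappa)\alpha=2\nu+\chi$. Extending the main term to $[0,1]$ costs $O(Ur^{1+2\alpha})$.

The function $\curl f(\tau,v_\tau)$ is bounded, and it varies by at most $C(N+|h|_H)r^{\kappa\alpha}$ on each interval $I$. Also $|A_r(y)-B_r|\le CN^2r^{2\alpha}$. Freezing the curl on each $I$, we obtain
$$
\left|J_r-\int_0^1\curl f(\tau,v_\tau)\cdot B_r(\tau)d\tau\right|\le C[A_r(y)-B_r]_r+CUr^{2\nu+\chi}.
$$
Integrate against $c_\nu r^{-1-2\nu}dr$ over $(0,\rho)$, and recall that $\chi<\kappa$.
\end{proof}

\begin{lemma}\label{lem:area}
Let $\pi=\pi_\e$ or $\pi=\gamma$, and let $r\le1/2$. Then $|\E_\pi A_r|\le Cr^{2\nu}$ and
$$
\big\|[A_r-\E_\pi A_r]_r\big\|_{L^k(\pi)}\le C_kr^{2\nu+3\kappa/2}.
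$$
If $q$ is symmetric, then $\E_{\pi_\e}A_r=0$. For $\pi=\gamma$, we have $\E_\gamma A_r=0$ and may take $C_k=Ck$.
\end{lemma}

\begin{proof}
By \eqref{eq:Lk}, $\|\Delta_r^\pm\bar y_\tau\|_{L^k(\pi)}\le C_kr^\nu$, which bounds the mean. Let $Q(y)=\int_IA_r^{ij}(y)d\tau$. By Lemma~\ref{lem:CM},
$$
|\nabla Q(y)|_H\le Cr^{\nu+2\kappa}\big(\|\Delta_r^+\bar y\|_{L^2(I)}+\|\Delta_r^-\bar y\|_{L^2(I)}\big).
$$
The right side has $L^k(\pi)$ norm at most $C_k|I|^{1/2}r^{2\nu+2\kappa}$. The same bound holds for the polynomials $Q(\sum_{l\le n}e_l^*(y)e_l)$, and these converge to $Q$ in $L^k(\pi)$ by the second part of \eqref{eq:Lk}. The first part thus gives
$$
\|Q-\E_\pi Q\|_{L^k(\pi)}\le C_k|I|^{1/2}r^{2\nu+2\kappa}.
$$
Summing over the $\lceil r^{-\kappa}\rceil$ intervals proves the estimate. Under $\gamma$, hypercontractivity for quadratic forms gives $C_k=Ck$. Finally, reflecting coordinate $i$ changes the sign of $A_r^{ij}$. It preserves $\gamma$, and it preserves $\pi_\e$ when $q$ is symmetric.
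\end{proof}

In particular, $N_0$ has all moments under $\gamma$. On the single set $\{N_0<\infty\}$, the limit $\Lambda_f$ exists for every $f$. By Lemma~\ref{lem:girs}, $e^{\Lambda_f}$ is a version of $d\mu_f/d\gamma$, and we use this version from now on.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Limits for Small Ball Ratios}

We need one known estimate. Let $\ell_x(\e)=-\log\gamma(x+V_\e)$. For the $C^\alpha$ norm, Kuelbs, Li and Shao (1995) show that $\ell_0(\e)\le C\e^{-1/(\nu-\alpha)}$. For any centred Gaussian measure on a separable Banach space, Lemma 4.1 of Dereich and Lifshits (2005) bounds the $L^k(\gamma)$ norm of $x\mapsto\ell_x(2\e)$ by $C_k(1+\ell_0(\e))$ for small $\e$. A $q$-ball contains a $C^\alpha$-ball of proportional radius. So, with $R=1+1/(\nu-\alpha)$, Markov's inequality gives
\begin{equation}\label{eq:lower}
\gamma\{x:\ell_x(\e/4)>\e^{-R}\}\le C_k\e^k.
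\end{equation}

\begin{theorem}\label{thm:main}
Let $\nu\in(0,1)$ and $d\ge1$, and let $q$ be a regular norm. There exist $\delta>0$ and deterministic functions $\omega_\e:[0,1]\to\R^{d(d-1)/2}$, with $\|\omega_\e\|_\infty\le C\log(1/\e)$, for which the following holds. For all $M$, $k$ and $\e_0\le1/2$, outside a set of paths $x$ of $\gamma$-measure at most $C_k\e_0^k$,
\begin{equation}\label{eq:main}
\left|\log\frac{\mu_f(x+V_\e)}{\gamma(x+V_\e)}-\Lambda_f(x)-\int_0^1\curl f(\tau,x_\tau)\cdot\omega_\e(\tau)d\tau\right|\le\e^\delta
\end{equation}
for every $\e\le\e_0$ and every $f\in\F_M$. If $q$ is symmetric, then $\omega_\e=0$. In that case, for almost every $x$,
$$
\lim_{\e\to0}\frac{\mu_f(x+V_\e)}{\gamma(x+V_\e)}=\frac{d\mu_f}{d\gamma}(x)
$$
uniformly over $f\in\F_M$. For gradient drifts, this limit holds for every regular norm.
\end{theorem}

\begin{proof}
Only small $\e_0$ need be considered. Put $\delta=\beta\chi/20$ and
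$$
Z_\e(x,y)=\Lambda_f(y)-\Lambda_f(x)-\int_0^1\curl f(\tau,x_\tau)\cdot\omega_\e(\tau)d\tau,
$$
with $\omega_\e$ defined below. The ratio in \eqref{eq:main} equals $\int e^{\Lambda_f}d\gamma^x_\e$. It therefore suffices to prove the stronger bound
\begin{equation}\label{eq:leb}
\int\big|e^{Z_\e(x,y)}-1\big|\,\gamma^x_\e(dy)\le\e^\delta/2.
\end{equation}
In the first three steps, $\e$ is one of the radii $\e_n=n^{-1/(2R)}$.

\emph{Step 1: the correction.} Let $\rho=\e^{\beta/4}$ and $\rho_0=\e^{3R/\kappa}$. Set
$$
B_r=1\{r\ge\rho_0\}\,\E_{\pi_\e}A_r,\qquad\omega_\e=c_\nu\int_0^\rho B_r\,\frac{dr}{r^{1+2\nu}}.
$$
By Lemma~\ref{lem:area}, $B$ is a centring, $\|\omega_\e\|_\infty\le C\log(1/\e)$, and $\omega_\e=0$ for symmetric $q$.

\emph{Step 2: half of the ball.} Write $N_B=N'+N''$, where $N''$ is the part of the integral over $r<\rho_0$. By Lemmas~\ref{lem:close} and~\ref{lem:area}, the variable $N'(y)+\e^{-\beta}\|y-x\|_*$ is bounded in every $L^k(\Pi_\e)$, uniformly in $\e$. Call $x$ \emph{good at} $\e$ if
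$$
\ell_x(\e/4)\le\e^{-R},\qquad N_0(x)\le\e^{-\delta},\qquad
\gamma^x_\e\big\{N'(y)+\e^{-\beta}\|y-x\|_*>\e^{-\delta}\big\}\le\tfrac18.
$$
By \eqref{eq:lower} and Markov's inequality, the paths that are not good have measure $O(\e^k)$ for every $k$.

The finest scales are handled without conditioning. Lemma~\ref{lem:area} gives $\|N''\|_{L^k(\gamma)}\le Ck\e^{3R/2}$. Optimizing over $k$ gives $\gamma(N''>1)\le\exp(-c\e^{-3R/2})$. Hence, for good $x$ and small $\e$,
$$
\gamma^x_\e(N''>1)\le\exp(\e^{-R}-c\e^{-3R/2})\le\tfrac18.
$$
There is thus a compact $K\subset x+V_\e$ with $\gamma^x_\e(K)\ge1/2$ such that
$$
N_B(y')\le2\e^{-\delta}\quad\text{and}\quad\|y'-x\|_*\le\e^{\beta-\delta}\qquad\text{for all }y'\in K.
$$
This set does not depend on $f$.

\emph{Step 3: the whole ball.} We write a path as a point of $K$ plus a Cameron-Martin shift, a device used for unconditioned Gaussian rough paths by Cass, Litterer and Lyons (2013). By Lemma~\ref{lem:conc}, $\gamma^x_\e$-almost every $y$ equals $y'+h$ with $y'\in K$ and $|h|_H\le d_K(y)+1<\infty$. Both $y$ and $y'$ lie in $x+V_\e$, so $q(h)\le2\e$. Lemma~\ref{lem:close} then gives
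$$
\|y-x\|_*\le C\e^{\beta-\delta}(1+d_K(y)).
$$
Apply Lemma~\ref{lem:small} to $y'+h$ with centring $B$, and to $x$ with centring $0$. Compare $\Lambda^\rho_f(y)$ with $\Lambda^\rho_f(x)$ by \eqref{eq:lip}. Replacing $y$ by $x$ in the curl term costs $C\log(1/\e)\|y-x\|_*$, which the bound from \eqref{eq:lip} absorbs. Altogether, for every $f\in\F_M$,
$$
|Z_\e(x,y)|\le C\big(\rho^\chi\e^{-3\delta}+\rho^{-3}\e^{\beta-3\delta}\big)\big(1+d_K(y)^2\big)
\le C\e^{2\delta}\big(1+d_K(y)^2\big).
$$
Now use $|e^z-1|\le|z|e^{|z|}$ and the Gaussian tail of $d_K$ from Lemma~\ref{lem:conc}. For small $\e$, the left side of \eqref{eq:leb} is at most $C\e^{2\delta}$.

\emph{Step 4: all radii.} By log-concavity of $\gamma$, the nonnegative function $\ell_x$ is convex. If $x$ is good at $\e_n$, then
$$
\ell_x(\e_{n+1})-\ell_x(\e_n)\le\frac{\e_n-\e_{n+1}}{\e_{n+1}-\e_n/4}\,\ell_x(\e_n/4)\le Cn^{-1/2}.
$$
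For large $n$ and $\e\in(\e_{n+1},\e_n]$, it follows that $\gamma^x_\e\le2\gamma^x_{\e_n}$. Define $\omega_\e=\omega_{\e_n}$ on this interval. Step 3 then gives \eqref{eq:leb} for all such $\e$. Finally, discard the paths that fail to be good at some $\e_n$ with $\e_{n+1}<\e_0$. For $k>2R$, they have measure $O(\e_0^{k-2R})$, and $k$ is arbitrary. Letting $\e_0\to0$ gives the almost sure statements.
\end{proof}

A known invertible noise matrix $\Sigma$ is also covered, with $\omega_\e=0$, provided that $q$ is invariant under orthogonal maps of $\R^d$. Indeed, a singular value decomposition reduces $\Sigma$ to a diagonal matrix, and $y\mapsto q(\Sigma y)$ is then regular and symmetric.

\subsection{Limits for the THMM}

\begin{corollary}\label{cor:hmm}
Let $q$ be regular and symmetric, and let $O_1,\dots,O_T$ come from a hidden Markov model with drifts in $\F_M$. With probability at least $1-C_kT\e_0^k$, for all $\e\le\e_0$,
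$$
\sup_\lambda\big|\log L^\e_\lambda(O)-\log L_\lambda(O)\big|\le T\e^\delta.
$$
The supremum is over all numbers of states, all initial and transition probabilities, and all drifts in $\F_M$. On the same event, the small ball and exact posterior probabilities of each state sequence agree to within a factor $\exp(2T\e^\delta)$.
\end{corollary}

\begin{proof}
Along the solution $Y$, $\Lambda_f(Y)$ is the sum of an It\^o integral and half of its quadratic variation $|u_f(Y)|_H^2$. By Gronwall's inequality and Lemma~\ref{lem:CM}, $|u_f(Y)|_H\le C(1+\|W\|_{C^\alpha})$. The exponential supermartingale, the Cauchy-Schwarz inequality and Fernique's theorem give $\int e^{c\Lambda_f}d\mu_f\le C$ for a small $c>0$. By H\"older's inequality, $\mu_f(S)\le C\gamma(S)^{c/(1+c)}$ for every Borel set $S$.

Hence, with the stated probability, no $O_t$ falls in the exceptional set of Theorem~\ref{thm:main}. Each summand of \eqref{eq:Leps} is then within a factor $\exp(T\e^\delta)$ of the corresponding summand of $L_\lambda(O)$.
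\end{proof}

Thus a maximizer of the small ball likelihood maximizes the exact log likelihood to within $2T\e^\delta$. A radius that is polynomially small in $T$ makes this error vanish.

The algorithm of Kashlak et al.\ (2022) smooths first and evaluates \eqref{eq:OM} afterwards. For spline smoothing, this leads to the same limit. Let $S_nx$ be the element of $H$ of least norm that agrees with $x$ at the times $1/n,\dots,1$. When $\nu=1/2$, this is linear interpolation, and the next statement is a classical Wong-Zakai approximation.

\begin{corollary}
For every $\nu\in(0,1)$, in $\gamma$-probability,
$$
\sup_{f\in\F_M}\big|\mathrm{OM}_f(S_nx)-\mathrm{OM}_0(S_nx)-\Lambda_f(x)\big|\to0.
$$
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:girs}, the first two terms combine to $\Lambda_f(S_nx)$. On $H$, the $S_n$ are orthogonal projections that act coordinatewise and converge strongly to the identity. The law of $S_nx$ is therefore reflection invariant and satisfies \eqref{eq:Lk}, so the proof of Lemma~\ref{lem:area} gives $\E_\gamma N_0(S_nx)\le C$. Also $\overline{S_nx}_\tau\to\bar x_\tau$ in every $L^k(\gamma)$, locally uniformly in $\tau$. Interpolation as in Lemma~\ref{lem:close} and dominated convergence give $\|S_nx-x\|_*\to0$ in probability. Apply Lemma~\ref{lem:small} and \eqref{eq:lip}, letting $n\to\infty$ and then $\rho\to0$.
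\end{proof}

\section{Norms and Models of Interest}\label{sec:examples}

\subsection{A Norm with the Wrong Limit}

The curl term in \eqref{eq:main} cannot be dropped. At deterministic centres, Sugita (1992) showed that the behaviour of the L\'evy area depends on the norm. A similar effect occurs at sample paths.

Take $\nu=1/2$, identify $\R^2$ with $\mathbb C$, and put $\zeta_n(y)=\int_0^1e^{-2\pi in\tau}dy_\tau$. Under $\gamma$, the real and imaginary parts of the $\zeta_n$ are independent standard normal variables. With $w_0=1$, and $w_n=n^{-1}$ and $w_{-n}=n^{-2}$ for $n\ge1$, let
$$
q(y)=\sup_{n\in\mathbb Z}w_n\max\{|\mathrm{Re}\,\zeta_n(y)|,|\mathrm{Im}\,\zeta_n(y)|\}.
$$
This norm is regular, because $q\le C\|\cdot\|_\infty$ and $\|h\|_\infty\le C(n^2q(h)+n^{-1/2}|h|_H)$ for every $n\ge1$.

\begin{proposition}
For this norm and the rotational drift $f(y)=iy$, there is a constant $c_*<0$ such that almost surely
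$$
\frac{\mu_f(x+V_\e)}{\gamma(x+V_\e)}\to e^{c_*}\frac{d\mu_f}{d\gamma}(x).
$$
\end{proposition}

\begin{proof}
The curl is constant, so the correction in \eqref{eq:main} is deterministic. By \eqref{eq:leb}, it suffices to show that $\Lambda_f(y)-\Lambda_f(x)\to c_*$ in $\Pi_\e$-probability. The Fourier expansion of the L\'evy area gives
$$
\Lambda_f(y)=\sum_{n\ge1}\frac{|\zeta_n(y)|^2-|\zeta_{-n}(y)|^2}{2\pi n}+G(y),
$$
where $G$ is a polynomial in $y_1$, $\int y$ and $\int|y|^2$. By Lemma~\ref{lem:close}, $G(y)-G(x)\to0$ in probability.

Let $\xi$ be standard normal. Given $\xi$, let $\xi'$ be standard normal conditioned on $|\xi'-\xi|\le z$, and put $g(z)=\E\xi'^2-1$. The function $M(\xi)=\E[\xi'-\xi\mid\xi]$ is odd with derivative $-v$, where $v=\Var(\xi'\mid\xi)\in(0,1)$. Gaussian integration by parts and the Poincar\'e inequality give
$$
g(z)=2\E[\xi M]+\E[M^2+v]=\E M^2-\E v\le\E(v^2-v)<0.
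$$
Moreover, $g$ is continuous, $|g(z)|\le z^2$, and $g$ decays exponentially at infinity.

The ball is a product of intervals, so the variables $|\zeta_n(y)|^2-|\zeta_n(x)|^2$ are independent under $\Pi_\e$, with means $2g(\e/w_n)$. Their variances are uniformly bounded, and each tends to zero. The difference of the two series therefore has variance tending to zero, and its mean is
$$
\frac1\pi\sum_{n\ge1}\frac{g(\e n)-g(\e n^2)}{n}\longrightarrow\frac1{2\pi}\int_0^\infty g(z)\frac{dz}z=:c_*<0.\qedhere
$$
\end{proof}

\subsection{State Dependent Hurst Parameters}

Kashlak et al.\ (2022) propose, as future work, to give each state its own Hurst parameter. The emission laws are then mutually singular, but their small ball probabilities can still be compared. We add a superscript to indicate the Hurst parameter.

\begin{proposition}
Let $q$ be the uniform norm, $\nu'\ne\nu$ and $f\in\F_M$. For $\gamma^\nu$-almost every $x$,
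$$
\mu_f^{\nu'}(x+V_\e)/\gamma^\nu(x+V_\e)\to0.
$$
Consequently, if state $j$ emits from $\mu_{f_j}^{\nu_j}$, then the posterior computed from the emission functions $\mu_{f_j}^{\nu_j}(O_t+V_\e)$ converges almost surely to the exact posterior of the state sequence.
\end{proposition}

\begin{proof}
We have $-\log\gamma^\nu(V_\e)\asymp\e^{-1/\nu}$ (Monrad and Rootz\'en, 1995). Theorem 2.1 of Dereich and Lifshits (2005) states that $\limsup\ell_x(\e)/\ell_0(\e/2)\le2$ almost surely. The denominator is thus eventually at least $\exp(-C\e^{-1/\nu})$.

The event in the numerator implies that $\|W^{\nu'}-\tilde x\|_\infty\le C\e$, where $\tilde x=x-u_f(x)$. If $\nu'<\nu$, Anderson's inequality bounds its probability by $\exp(-c\e^{-1/\nu'})$, which suffices.

Let $\nu'>\nu$, and let $Q_n(y)$ be the root mean square of the second differences of $y$ on the grid of mesh $1/n$. Second differences of fractional Brownian motion have a bounded spectral density. So, under $\gamma^\nu$, the seminorm $Q_n$ has Lipschitz constant $O(n^{-\nu-1/2})$ along $H$, while $\E Q_n^2=c_0^2n^{-2\nu}$ with $c_0>0$. Gaussian concentration gives $n^\nu Q_n(x)\to c_0$ almost surely. The same holds for $\tilde x$, because $u_f(x)$ is Lipschitz. Take $n=\lfloor c_1\e^{-1/\nu}\rfloor$ with $c_1$ small. The event above then forces $Q_n(W^{\nu'})\ge c_0n^{-\nu}/2$. By concentration under $\gamma^{\nu'}$, this has probability at most $\exp(-cn^{1+2(\nu'-\nu)})$, which again suffices.

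For the last claim, divide the emission functions at time $t$ by $\gamma^{\nu_{s_t}}(O_t+V_\e)$. Those of states with another Hurst parameter tend to zero. By Theorem~\ref{thm:main}, the rest tend to their Girsanov densities. These limits are the emission densities with respect to the sum of the distinct, mutually singular measures $\gamma^{\nu_j}$.
\end{proof}

\subsection{State Dependent Variances}

The analogous statement for the scale of the noise is false. The calculation below is of the kind used by Dereich (2003), and we include it to mark the limits of the method.

\begin{proposition}
Let $d=1$ and $\nu=1/2$. For $\gamma$-almost every $x$ and every $\sigma>0$,
$$
\lim_{\e\to0}\e^2\log\mathbb P(\|\sigma W-x\|_{L^2}\le\e)=-\frac18\Big(\sigma+\frac1{2\sigma}\Big)^2.
$$
\end{proposition}

\begin{proof}
Let $l_i=\pi^{-2}(i-1/2)^{-2}$, and let $l_i^{1/2}\xi_i$ be the Karhunen-Lo\`eve coefficients of $x$. Then
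$$
-2\log\E e^{-z\|\sigma W-x\|_{L^2}^2/2}=\log\cosh(\sigma\sqrt z)+\sum_i\frac{zl_i}{1+z\sigma^2l_i}\,\xi_i^2.
$$
The weights in the sum are bounded, decrease in $i$, and add up to $\sqrt z\tanh(\sigma\sqrt z)/(2\sigma)$. By the strong law and summation by parts, the right side is asymptotic to $\sqrt z(\sigma+1/(2\sigma))$ as $z\to\infty$. De Bruijn's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Theorem 4.12.9) states that, for $U\ge0$, $-\log\E e^{-zU}\sim2\sqrt{cz}$ implies $-\log\mathbb P(U\le\e^2)\sim c\e^{-2}$. This gives the claim.
\end{proof}

The limit is maximized at $\sigma^2=1/2$, which is half of the true variance. Consider a model whose two states emit Brownian paths with variances $1$ and $1/2$, with positive initial and transition probabilities. By scaling, the small ball decoder eventually assigns every observation to the second state, although quadratic variation recovers the states without error. In such a model, the scale should be read from the path before small balls are compared.

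\section{Future Investigations}\label{sec:future}

\subsection{Rates and Fluctuations}

We have not tried to optimize $\delta$. The true order of the error in \eqref{eq:main}, and its limit law after rescaling, are left open. It would also be useful to characterize the norms for which the curl term vanishes in the limit, since we have only shown that symmetry is sufficient.

\subsection{Multiplicative Noise}

Lemma~\ref{lem:poinc} relies on a ball being convex in the Gaussian path. This fails when the noise coefficient depends on the solution. Extending Theorem~\ref{thm:main} to such equations, or to diffusions on manifolds, will require a substitute for convexity.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
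\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Capitaine, M. (1995). Onsager-Machlup functional for some smooth norms on Wiener space. \emph{Probab. Theory Related Fields} 102.
\item Cass, T., Litterer, C. and Lyons, T. (2013). Integrability and tail estimates for Gaussian rough differential equations. \emph{Ann. Probab.} 41.
\item Decreusefond, L. and \"Ust\"unel, A. S. (1999). Stochastic analysis of the fractional Brownian motion. \emph{Potential Anal.} 10.
\item Delaigle, A. and Hall, P. (2010). Defining probability density for a distribution of random functions. \emph{Ann. Statist.} 38.
\item Dereich, S. (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. \emph{J. Theoret. Probab.} 16.
\item Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. \emph{Ann. Probab.} 33.
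\item Diehl, J., Friz, P. and Mai, H. (2016). Pathwise stability of likelihood estimators for diffusions via rough paths. \emph{Ann. Appl. Probab.} 26.
\item Gripenberg, G. and Norros, I. (1996). On the prediction of fractional Brownian motion. \emph{J. Appl. Probab.} 33.
\item Grunewald, N., Otto, F., Villani, C. and Westdickenberg, M. G. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45.
\item Gubinelli, M., Imkeller, P. and Perkowski, N. (2016). A Fourier analytic approach to pathwise stochastic integration. \emph{Electron. J. Probab.} 21.
\item Hoover, J., Kashlak, A. B. and Heo, G. (2026). Hidden semi-Markov models for fully functional time series. arXiv:2611.26838.
\item Ikeda, N. and Watanabe, S. (1989). \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed. North-Holland.
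\item Kashlak, A. B., Loliencar, P. and Heo, G. (2022). Topological hidden Markov models. arXiv:2205.13608.
\item Kuelbs, J., Li, W. V. and Shao, Q.-M. (1995). Small ball probabilities for Gaussian processes with stationary increments under H\"older norms. \emph{J. Theoret. Probab.} 8.
\item \emph{The Lebesgue differentiation theorem in infinite dimensions} (2026). Preprint, arXiv:2612.15441.
\item Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.
\item Lyons, T. and Zeitouni, O. (1999). Conditional exponential moments for iterated Wiener integrals. \emph{Ann. Probab.} 27.
\item Maayan, Y. (2017). The Onsager-Machlup functional associated with additive fractional noise. arXiv:1705.08976.
\item Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1.
\item Monrad, D. and Rootz\'en, H. (1995). Small values of Gaussian processes and functional laws of the iterated logarithm. \emph{Probab. Theory Related Fields} 101.
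\item Moret, S. and Nualart, D. (2002). Onsager-Machlup functional for the fractional Brownian motion. \emph{Probab. Theory Related Fields} 124.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item Onsager, L. and Machlup, S. (1953). Fluctuations and irreversible processes. \emph{Phys. Rev.} 91.
\item Preiss, D. (1981). Gaussian measures and the density theorem. \emph{Comment. Math. Univ. Carolin.} 22.
\item Preiss, D., Riss, E. and Ti\v{s}er, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. \emph{J. Eur. Math. Soc.} 23.
\item Shepp, L. A. and Zeitouni, O. (1992). A note on conditional exponential moments and Onsager-Machlup functionals. \emph{Ann. Probab.} 20.
\item Sugita, H. (1992). Various topologies in the Wiener space and L\'evy's stochastic area. \emph{Probab. Theory Related Fields} 91.
\item Ti\v{s}er, J. (1988). Differentiation theorem for Gaussian measures on Hilbert space. \emph{Trans. Amer. Math. Soc.} 308.
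\item Zhu, Y., Jiang, X. and Li, Y. (2026). Persistence and long-time breakdown of most probable paths under time-dependent fractional noise with applications to KAM tori. arXiv:2609.11645.
\end{list}

\end{document}
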